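\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Reading isotropically monitored qubits with collective feedback:
the exact capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit whose three Pauli operators are all weakly monitored reveals only part
of its initial state, however long the record. Lema et al.\ recently studied
this plateau of the mutual information. We determine how far it can be raised
when $N$ such qubits are read together, in the continuous time limit. Every
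qubit is monitored at all times with efficiency $\eta$, and a controller may
apply ideal, instantaneous $N$-qubit unitaries chosen from the record. We prove
that the record holds at most $NC(\eta)$ nats about the initial state, where
$C(\eta)$ is an explicit one-dimensional integral. The bound is asymptotically
attained at every efficiency: for $R<C(\eta)$, the configuration of
$\lfloor RN/\ln2\rfloor$ qubits can be recovered with vanishing error as
$N\to\infty$, if the other qubits start in a known pure state. At low efficiency
$C(\eta)=\eta+o(\eta)$, four times the perturbative plateau. At $\eta=1/2$ the
capacity is $0.74$ bits per qubit, against a plateau of about $0.16$. Feedback
by single-qubit unitaries gives no gain at all.
\end{abstract}

\section{Introduction}

Weak measurements of noncommuting observables interfere with one another. While
one detector collects evidence about a qubit's initial state, the others erase
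that state. Lema, Bou-Comas, Acharya, Oganesyan and Sengupta \cite{Lema}
quantified this competition by the mutual information between the initial state
and the measurement record. In their Model~I, all three Pauli operators are
monitored at the same rate. They found that the information saturates well
below one bit. Their expansion in the detector efficiency $\eta$ puts this
plateau at $\eta/4$ nats to leading order. They also suggested extending the
analysis to the readout of several qubits.

The plateau limits every method of processing the record. In this paper we ask
whether it also limits the detectors. Take $N$ qubits, each attached to the
three detectors of Model~I. The detectors cannot be switched off or retuned, and
there are no unmonitored qubits. We may, however, act on the qubits with
unitaries that depend on the record so far. How much can then be learned about
the initial state?

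We answer this question at every efficiency, for ideal unitaries and continuous
time monitoring. Single-qubit feedback leaves the plateau where it is.
Entangling feedback raises it to a capacity $C(\eta)$ per qubit, given in
Eq.~\eqref{eq:C}. This capacity is an upper bound for every $N$, and it is
attained as $N\to\infty$ with vanishing probability of error. In particular,
arbitrarily inefficient detectors can read a large register almost perfectly.
The optimal overhead is $\ln2/C(\eta)$ monitored qubits per qubit read.

The mechanism is an entropy budget. Information that has not yet been read must
be stored, and storage uses up the difference between $N\ln2$ and the entropy of
the register. The undetected part of the signal heats the register, and the
detected part purifies it. Our protocol repeatedly re-encodes the unread
information so that it fits in the space that is left. To prove optimality we
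show that, in the relevant range of entropies, no entangled state balances
reading, heating and purification better than a product of equally polarized
qubits.

\subsection{Prior Work}

Three-axis monitoring of a qubit was analyzed by Ruskov, Korotkov and M{\o}lmer
\cite{RKM}. At $\eta=1$ it implements the spin-coherent-state measurement
\cite{Shojaee}, so the plateau there is exactly $\ln2-\frac12$ nats, or $0.279$
bits \cite{JRW}. Entangled inputs alone cannot improve on the plateau, because
the informational power of a measurement is additive \cite{DDS}. Feedback has
been used to improve readout when the monitored observables commute
\cite{Jacobs,CWJ,Tilloy}. In that setting a long record already distinguishes
their joint eigenspaces.

The closest earlier construction is error correction for continuously detected
errors. Ahn, Wiseman and Jacobs \cite{AWJ}, extending \cite{AWM}, protect $N-2$
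logical qubits against any number of perfectly detected channels per qubit. The
endpoint $C(1)=\ln2$ is to be expected from their work. These schemes need
$\eta=1$, and the analysis of imperfect detection in \cite{AWM} finds
exponential decay of the encoded coherence. We know of no earlier determination
of the capacity for $\eta<1$.

Our upper bound uses two known inequalities for the depolarizing semigroup. One
is Beigi's nonlinear logarithmic Sobolev inequality \cite{Beigi}. The other is
the infinitesimal form of the quantum Mrs.\ Gerber lemma of Beigi and Mehrabi
\cite[Corollary 28]{BM}. Neither concerns purification by measurement, and our
main analytic step is to control that effect by combining them. The protocol
borrows iterated list reduction from Ahlswede's feedback codes \cite{Ahlswede}
and packing from classical--quantum channel coding \cite{Holevo,SW,HN}. The idea
of sustaining a register by concentrating a weak source of purity comes from
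algorithmic cooling and the quantum refrigerator \cite{SV,BGH}.

\subsection{Organization of the paper}

Section~\ref{sec:model} describes the controlled model and states the theorem.
Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:recovery} builds
the protocol that attains it. The appendices contain the proofs of the lemmas.

\section{Definitions and models}\label{sec:model}

\subsection{Quantum trajectories with feedback}

Let $\sigma_1,\dots,\sigma_{3N}$ be the single-qubit Pauli operators of $N$
qubits, and let $0<\eta\le1$. In units of the measurement time $\tau$, the
Stochastic Master Equation for $N$ copies of Model~I is
\begin{align}
d\rho&=\sum_j(\sigma_j\rho\sigma_j-\rho)\,dt
+\sqrt\eta\sum_j\big(\sigma_j\rho+\rho\sigma_j-2\av{\sigma_j}\rho\big)\,dW_j,
\label{eq:sme}\\
dY_j&=2\sqrt\eta\,\av{\sigma_j}\,dt+dW_j.\label{eq:record}
\end{align}
Here $\av{\sigma_j}=\Tr[\sigma_j\rho]$ and the $W_j$ are independent Wiener
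processes.

A \emph{controller} applies instantaneous $N$-qubit unitaries at prescribed
times, finitely many in each bounded interval. Each unitary is a measurable
function of the past record and of a random seed. Between these times the
controller may add a term $-i[\hat H_t,\rho]\,dt$ to Eq.~\eqref{eq:sme}, with a
bounded Hamiltonian $\hat H_t$ that depends on the past record and the seed. Our
protocol will not need this term. We count the seed as part of the record $Y$.

The initial state is $\rho_0^S$, where $S$ is a random label with finitely many
values, independent of the seed. The states $\rho_0^s$ may be mixed or entangled.
The controller is not told $S$.

\subsection{A word on notation}

Information is measured in nats unless bits are specified. We write $H$ for
entropy, $D(\cdot\|\cdot)$ for relative entropy, and $x_+=\max(x,0)$. The
\emph{negentropy} of an $N$-qubit state is
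\[
\Neg(\rho)=N\ln2-H(\rho).
\]
A single qubit with Bloch vector of length $r$ has negentropy
\[
d(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r),\qquad d'(r)=\artanh r.
\]
We use three equivalent coordinates for such a qubit: $r$, $\theta=\artanh r$
and $\delta=d(r)$.

\subsection{Mutual information and the capacity}

For $0<r<1$ define
\begin{equation}\label{eq:F}
F(r)=4(r^2-\eta)\frac{\artanh r}{r}-2\eta,\qquad
v(r)=\frac{2\eta r^2}{2\eta r^2+F(r)_+},
\end{equation}
and set
\begin{equation}\label{eq:C}
\boxed{\;C(\eta)=\int_0^1v(r)\,\artanh r\;dr.\;}
\end{equation}
The function $F$ increases strictly from $F(0^+)=-6\eta$, as
Eq.~\eqref{eq:Fum} below makes evident. For $\eta<1$ it has a unique zero $r_*$.
For $\eta=1$ it is negative throughout, and we put $r_*=1$. Let
$\delta_*=d(r_*)$.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] For every $N$, every finite ensemble of initial states and every
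controller, the infinite record satisfies $I(S;Y)\le NC(\eta)$.
\item[(b)] Let $0<R<C(\eta)$. Suppose that $\lfloor RN/\ln2\rfloor$ qubits start
in an unknown configuration of up and down states, and that the others start up.
There are controllers for which the whole configuration is recovered from the
record with error probability tending to zero as $N\to\infty$, uniformly in the
configuration. The duration and the number of unitaries do not depend on $N$.
\item[(c)] Suppose instead that all $N$ qubits start independently up or down
with equal probabilities. Then there are controllers with
$I(S;Y)\ge N\delta_*-o(N)$.
\end{enumerate}
\end{theorem}

By (a) and Fano's inequality, statement (b) fails for $R>C(\eta)$. Part (c) uses
the prior of \cite{Lema} on every qubit, with no qubit set aside.
Table~\ref{tab:values} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
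Efficiency $\eta$ & $0.1$ & $0.5$ & $0.7$ & $1$\\
\hline
Plateau, from the Gaussian-channel estimate of \cite{Lema}
& $0.035$ & $0.16$ & $0.22$ & $0.29$\\
Rate $\delta_*$ with all qubits unknown & $0.11$ & $0.57$ & $0.81$ & $1$\\
Capacity $C(\eta)$ & $0.16$ & $0.74$ & $0.93$ & $1$\\
\hline
\end{tabular}
\caption{Information in bits per monitored qubit. The entries are rounded
numerical evaluations and are not used in the proofs.}\label{tab:values}
\end{table}

\subsection{The low efficiency limit}

As $\eta\to0$,
\begin{equation}
C(\eta)=\eta+o(\eta),\qquad \delta_*=\tfrac34\eta+o(\eta).
\end{equation}
To see this, split the integral \eqref{eq:C} at $r^2=3\eta$. Above this point
$F\ge(4r^2-6\eta)\theta/r\ge2r\theta$. Hence $v\theta/\eta$ is at most $r$, and it
converges pointwise to $r/2$. This part contributes $\eta/4+o(\eta)$. Below the
splitting point put $r=z\sqrt\eta$. Then $F/\eta\to4z^2-6$, so $r_*^2/\eta\to3/2$
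and $v$ tends almost everywhere to the indicator of $z^2<3/2$. This part
contributes $3\eta/4+o(\eta)$.

The first contribution is the plateau of \cite{Lema}, collected while the initial
polarization decays. The second is information that the controller holds in the
register and reads later.

\section{Information Content of the Measurement Record -- Upper Bounds}
\label{sec:upper}

\subsection{The special case of single-qubit feedback}

Let $P(\eta)$ be the exact plateau, that is, $I(S;Y)$ for one uncontrolled qubit
that starts up or down with equal probabilities. We first check that entangling
operations are needed to exceed it.

\begin{proposition}
If $\hat H_t=0$ and every control unitary is a product of single-qubit
unitaries, then $I(S;Y)\le NP(\eta)$ for every finite ensemble.
\end{proposition}

\begin{proof}
Let $U_t$ be the product of the unitaries applied up to time $t$. Then
$U_t^\dagger\sigma_jU_t=\sum_kO_{jk}\sigma_k$ for an orthogonal matrix $O$. The
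state $U_t^\dagger\rho_tU_t$ obeys the uncontrolled equations with record
$d\tilde Y=O^{\mathsf T}dY$. Given the seed, $Y$ is recovered from $\tilde Y$ one
interval at a time. So it suffices to treat the uncontrolled model.

Now apply the usual additivity argument \cite{DDS}. Let $\mu_\rho$ be the law of
a single qubit's record on $[0,T]$ for initial state $\rho$, and let $\bar\mu$ be
this law for the maximally mixed state. The function $D(\mu_\rho\|\bar\mu)$ is
convex and rotation invariant in $\rho$. It is thus largest at pure states, where
it equals the up/down mutual information and is at most $P(\eta)$. Given $S$ and
the records of qubits $1,\dots,n-1$, the record of qubit $n$ has law $\mu_\rho$
for some $\rho$. The chain rule for relative entropy with respect to
$\bar\mu^{\otimes N}$ gives the claim on $[0,T]$, and we let $T\to\infty$.
\end{proof}

\subsection{Heating and purification}

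For a positive definite state $\rho=\sum_a\lambda_a|a\rangle\langle a|$ and an
even function $f$, define
\begin{equation}
Q_f(\rho)=\sum_{j=1}^{3N}\sum_{a,b}|\langle a|\sigma_j|b\rangle|^2\,
\frac{\lambda_a+\lambda_b}2\,f(\theta_{ab}),\qquad
\theta_{ab}=\frac12\ln\frac{\lambda_a}{\lambda_b}.
\end{equation}
The weights multiplying $f$ are nonnegative and sum to $3N$. We need three
functions, each vanishing at $0$ and increasing for $\theta>0$:
\begin{equation}
u(\theta)=2\theta\tanh\theta,\qquad w(\theta)=1-\sech\theta,\qquad
m(\theta)=1-\frac{2\theta}{\sinh2\theta}.
\end{equation}
The first two give familiar quantities,
\[
Q_u(\rho)=\sum_jD(\sigma_j\rho\sigma_j\|\rho),\qquad
Q_w(\rho)=\sum_j\big(1-\Tr[\sqrt\rho\,\sigma_j\sqrt\rho\,\sigma_j]\big).
\]
The third enters through It\^o's formula, as shown in
Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
Under any controller, a positive definite state stays positive definite. The
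function $\E\,\Neg(\rho_t)$ is locally absolutely continuous, and for almost all
$t$,
\begin{equation}\label{eq:drift}
\frac{d}{dt}\E\,\Neg(\rho_t)=\E\Big[6\eta N-(1-\eta)Q_u-2\eta Q_m
-2\eta\sum_j\av{\sigma_j}^2\Big].
\end{equation}
The expression in brackets is the It\^o drift of $\Neg(\rho_t)$.
\end{lemma}

For a single qubit $Q_f=2f(\theta)$ when $f(0)=0$, and substituting
$r=\tanh\theta$ gives
\begin{equation}\label{eq:Fum}
F(r)=2(1-\eta)u(\theta)+4\eta\,m(\theta)-6\eta.
\end{equation}
So a qubit loses negentropy at the rate $F+2\eta r^2$. We will see that it can
deliver information at the rate $2\eta r^2$. Thus $F$ is its net loss.

\subsection{Entangled states do not reduce the net loss}

Write $\hat u(\delta)$ and $\hat w(\delta)$ for $u$ and $w$ in the coordinate
$\delta$. Since $d\delta/d\theta=\theta\sech^2\theta$, we have
$\hat u'=2+\sinh(2\theta)/\theta$ and $\hat w'=\sinh(\theta)/\theta$. Both
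functions are therefore increasing and convex. Every positive definite $N$-qubit
state satisfies
\begin{align}
Q_w(\rho)&\ge2N\,\hat w\big(\Neg(\rho)/N\big),\label{eq:beigi}\\
Q_u(\rho)&\ge2N\,\hat u\big(\Neg(\rho)/N\big).\label{eq:gerber}
\end{align}
Inequality \eqref{eq:beigi} is Theorem~2 of \cite{Beigi}, applied to
$X=(2^N\rho)^{1/2}$. The Dirichlet form in that theorem is then $Q_w/4$, and its
parameter $\xi$ is $\Neg/N$. Inequality \eqref{eq:gerber} is the infinitesimal
quantum Mrs.\ Gerber lemma \cite{BM}. For completeness,
Appendix~\ref{app:gerber} proves it in the form stated here.

We do not know the analogous inequality for $Q_m$, and we will not need it. The
following pointwise bound, proved in Appendix~\ref{app:tangent}, replaces $m$ by
$w$ at the price of a small multiple of $u$.

\begin{lemma}\label{lem:tangent}
For every $\theta_0>0$ there are $q>0$ and $0\le p\le1/(2+2\cosh\theta_0)$ such
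that
\[
m(\theta)\ge q\,w(\theta)-p\,u(\theta)\quad\text{for all }\theta,
\]
with equality at $\theta=\theta_0$.
\end{lemma}

The heating term can pay this price whenever $F\ge0$.

\begin{proposition}\label{prop:loss}
Let $\eta<1$, and let $\rho$ be a random positive definite $N$-qubit state with
$\E\,\Neg(\rho)=Nd(r)$ and $r\ge r_*$. Then
\[
\E\big[(1-\eta)Q_u(\rho)+2\eta Q_m(\rho)\big]-6\eta N\ge NF(r).
\]
\end{proposition}

\begin{proof}
Take $p$ and $q$ from Lemma~\ref{lem:tangent} at $\theta_0=\artanh r$. Since
$F(r)\ge0$ and $m\le1$, Eq.~\eqref{eq:Fum} gives $\eta\le(1-\eta)u(\theta_0)$.
Also
\[
u(\theta_0)\le2\theta_0\le2+\theta_0^2/2\le1+\cosh\theta_0.
\]
Hence $2\eta p\le\eta/(1+\cosh\theta_0)\le1-\eta$. By the lemma,
\[
(1-\eta)Q_u+2\eta Q_m\ge(1-\eta-2\eta p)\,Q_u+2\eta q\,Q_w,
\]
and both coefficients on the right are nonnegative. Apply \eqref{eq:beigi},
\eqref{eq:gerber} and Jensen's inequality. The mean of the right side is at least
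\[
2N\big[(1-\eta-2\eta p)u(\theta_0)+2\eta q\,w(\theta_0)\big]
=2N\big[(1-\eta)u(\theta_0)+2\eta\,m(\theta_0)\big],
\]
which is $N(F(r)+6\eta)$.
\end{proof}

\subsection{Mutual information under arbitrary feedback}

We now prove Theorem~\ref{thm:main}(a). For $\eta=1$ it is the Holevo bound, so
let $\eta<1$. We may assume that every $\rho_0^s$ is positive definite. Indeed,
mixing in a fraction $\eps$ of the maximally mixed state changes the law of
$(S,Y)$ by at most $\eps$ in total variation. Since $S$ takes finitely many
values, $I(S;Y)$ is continuous under this change.

Let $\rho_t^S$ be the state conditioned on both $S$ and the record. Define
\[
\delta(t)=\frac1N\E\,\Neg(\rho_t^S)=d(r(t)),\qquad
J(t)=\frac{2\eta}N\int_0^t\E\sum_j\big(\Tr[\sigma_j\rho^S_{t'}]\big)^2\,dt'.
\]
By Girsanov's theorem and Eq.~\eqref{eq:record}, $NJ(t)$ is the mean relative
entropy, with respect to Wiener measure, of the law of the record on $[0,t]$
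given $S$ and the seed. Therefore
\begin{equation}\label{eq:past}
I(S;Y_{[0,t]})\le NJ(t).
\end{equation}
Given $Y_{[0,t]}$, the rest of the record is the outcome of a measurement on
$\rho_t^S$. By the Holevo bound it adds at most $N\ln2-\E H(\rho_t^S)$. Thus, for
every $t$,
\begin{equation}\label{eq:future}
I(S;Y)\le N\big(J(t)+\delta(t)\big).
\end{equation}

Two differential inequalities constrain $J$ and $\delta$. If the marginals of
$\rho$ have Bloch lengths $r_1,\dots,r_N$, then $\sum_nd(r_n)\le\Neg(\rho)$ by
subadditivity. Moreover $r^2$ is an increasing concave function of $d(r)$,
because its derivative $2r/\artanh r$ is positive and decreasing. Jensen's
inequality gives
\begin{equation}\label{eq:rate}
\dot J\le2\eta r^2.
\end{equation}
Lemma~\ref{lem:drift} and Proposition~\ref{prop:loss} give
\begin{equation}\label{eq:net}
\dot J+\dot\delta\le-F(r)\qquad\text{when }\delta\ge\delta_*.
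\end{equation}

To combine them, introduce the value function
\begin{equation}
V(d(r))=\int_0^rv(r')\artanh r'\,dr'.
\end{equation}
Its derivative is $V'(\delta)=v(r)\in(0,1]$, and $V(\ln2)=C(\eta)$. Also
$V(\delta)\le\delta$, with equality for $\delta\le\delta_*$. Let $t_*$ be the
first time at which $\delta(t)\le\delta_*$. For almost all $t<t_*$,
\[
\frac d{dt}\big(J+V(\delta)\big)=(1-v)\dot J+v\,(\dot J+\dot\delta)
\le(1-v)\,2\eta r^2-vF=0.
\]
So $J(t)+V(\delta(t))\le C(\eta)$ for all finite $t\le t_*$. If $t_*=\infty$, let
$t\to\infty$ in \eqref{eq:past}. Otherwise $V(\delta(t_*))=\delta(t_*)$, and we
apply \eqref{eq:future} at $t_*$. In both cases $I(S;Y)\le NC(\eta)$. \qed

\section{Initial state recovery with collective feedback}\label{sec:recovery}

The upper bound tells us what to aim for. Equality in \eqref{eq:rate} and
\eqref{eq:net} holds when the register, given $S$, is a product of equally
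polarized qubits. Monitoring spreads the polarizations apart and tilts them. The
controller will keep restoring the desired form without knowing $S$.

\subsection{Lists of candidates}

Say that a sequence of protocols, indexed by $N$, \emph{reaches} $(\ell,a)$ if
the controller can compute from the record
\begin{itemize}
\item a list $\List$ of at most $e^{N\ell}$ values of $S$, and
\item mutually orthogonal projectors $P_s$, $s\in\List$, each of rank at most
$e^{Na}$,
\end{itemize}
such that $\E\Tr[P_S\rho^S]\to1$. Here $\rho^S$ is the current state, and $P_s=0$
for $s\notin\List$. Thus $\ell$ measures the unread information and $a$ measures
the accumulated noise. The projectors are only used to choose unitaries. They
are never measured.

\subsection{One round of encoding and measurement}

Consider the following one-qubit experiment. Draw a fair bit $B$, prepare the
state $\frac12(1+(-1)^Br\sigma^z)$, and monitor it for a time $\Delta$ without
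control. Call the record $y$ and the final conditional state $\rho(B,y)$. Let
$\bar\rho(y)=\E[\rho(B,y)\mid y]$, and put
\[
\iota=I(B;y),\qquad h=\E H(\rho(B,y)),\qquad\bar h=\E H(\bar\rho(y)).
\]

\begin{lemma}\label{lem:round}
Suppose that $(\ell,a)$ has been reached, that $0<r<1$, and that
\begin{equation}\label{eq:conditions}
a<\ln2-d(r),\qquad\ell<d(r),\qquad\ell<\iota+\bar h-h.
\end{equation}
One unitary followed by monitoring for a time $\Delta$ then achieves the
following. If $\ell<\iota$, the label $S$ is identified with probability tending
to one. If $\ell\ge\iota$, the pair $(\ell-\iota+\eps,\,h+\eps)$ is reached for
every $\eps>0$.
\end{lemma}

The unitary sends the range of $P_s$ to a cloud of bit strings around a random
codeword $c_s$. The old noise thereby takes the form of independent bit flips.
Each qubit then runs the one-qubit experiment, and the new record shortens the
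list. The proof is in Appendix~\ref{app:round}.

We also need the short time behavior of the one-qubit experiment. Put
$b(r)=F(r)+2\eta r^2$. Appendix~\ref{app:drift} shows that, uniformly for $r$ in
compact subsets of $(0,1)$,
\begin{equation}\label{eq:short}
\begin{gathered}
\iota=2\eta r^2\Delta+O(\Delta^2),\qquad
\ln2-h=d(r)-b(r)\Delta+O(\Delta^2),\\
\ln2-\bar h=6\eta\Delta+O(\Delta^2).
\end{gathered}
\end{equation}

\subsection{Attaining the capacity}

\begin{proposition}\label{prop:iterate}
Suppose that $(R,a)$ has been reached, with $0\le a<\ln2$ and $0<R<V(\ln2-a)$.
Then $S$ can be identified with probability tending to one. The additional time
and the number of additional unitaries do not depend on $N$.
\end{proposition}

\begin{proof}
Choose $\delta_0<\ln2-a$ with $\zeta:=V(\delta_0)-R>0$. Solve
\begin{equation}\label{eq:ode}
\dot\delta=-b(r)_+,\qquad\dot J=2\eta r^2,\qquad\delta(0)=\delta_0,\quad J(0)=0,
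\end{equation}
where $\delta=d(r)$. The right sides are locally Lipschitz. Since $b<0$ near
$r=0$, the solution $r(t)$ stays in a compact subset of $(0,1)$. Hence $J(T)>R$
for some finite $T$. Since $b_+\le2\eta r^2+F_+$, the sum $J+V(\delta)$ is
nondecreasing. Together with $V(\delta)\le\delta$ this gives
\[
R-J(t)\le\delta(t)-\zeta\qquad\text{for all }t.
\]
In words, the unread information always fits in the register.

Take $\Delta$ small with $T/\Delta$ an integer. Starting from $\delta_0$ and
$J_0=0$, define
\[
\delta_{n+1}=\min\{\delta_n,\ \ln2-h_n\}-\Delta^2,\qquad
J_{n+1}=J_n+\iota_n-\Delta^2,
\]
where $h_n$ and $\iota_n$ are evaluated at $r_n=d^{-1}(\delta_n)$. By
\eqref{eq:short}, this is Euler's scheme for \eqref{eq:ode} up to $O(\Delta^2)$
per step. It therefore converges uniformly on $[0,T]$ as $\Delta\to0$. Put
$\ell_n=R-J_n$. For small $\Delta$ we have $\ell_{T/\Delta}<0$, and
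$\ell_n\le\delta_n-\zeta/2$ for all $n\le T/\Delta$. Since
$\iota+\bar h-h=d(r)+O(\Delta)$, the last two conditions in
\eqref{eq:conditions} hold at every step. Fix such a $\Delta$.

Suppose that $(\ell_n,a_n)$ has been reached with $a_n<\ln2-\delta_n$, as is true
for $n=0$. Apply Lemma~\ref{lem:round} with $r=r_n$ and $\eps=\Delta^2/2$. If
$\ell_n<\iota_n$, we have identified $S$. Otherwise $\ell_{n+1}>0$, and we reach
$(\ell_{n+1},a_{n+1})$ with $a_{n+1}=h_n+\Delta^2/2<\ln2-\delta_{n+1}$. Because
$\ell_{T/\Delta}<0$, the first case occurs within $T/\Delta$ rounds.
\end{proof}

Theorem~\ref{thm:main}(b) follows. At time zero, list all configurations and let
$P_s$ project onto the corresponding initial state. This reaches $(R,0)$, and
$V(\ln2)=C(\eta)$. The protocol does not use the prior, and the proof applies to
any sequence of priors. Taking point masses at the worst configurations gives
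uniformity. \qed

\subsection{Recovery when every qubit is unknown}

In Theorem~\ref{thm:main}(c) there is no free space at the start, so we let the
detectors create some. Fix $0<R<\delta_*$, put $k=\lfloor RN/\ln2\rfloor$, and
wait for a short time $t_0$.

Ignore the records of the first $k$ qubits during this time. Their Bloch vectors
then shrink by the factor $e^{-4t_0}$. We may regard these qubits as being in a
definite configuration $S'$, obtained from the first $k$ bits of $S$ by
independent flips. In particular $I(S;S')=k\,d(e^{-4t_0})$.

Averaged over its own bit, each remaining qubit starts maximally mixed. Given its
record, it is now in the state $\bar\rho(y)$. Its mean entropy is $\bar h<\ln2$, by
\eqref{eq:short} with $\Delta=t_0$. Let $\Pi$ be the spectral projector of the
product of these $N-k$ states onto eigenvalues at least
$e^{-(N-k)(\bar h+\eps)}$. Its rank is at most $e^{(N-k)(\bar h+\eps)}$, and its
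mean weight tends to one by the law of large numbers.

For small $\eps$, the projectors $|s'\rangle\langle s'|\otimes\Pi$ show that
$(R,a)$ has been reached for the label $S'$, with some $a<\ln2-R$. Since
$V(\ln2-a)>V(R)=R$, Proposition~\ref{prop:iterate} recovers $S'$. Fano's
inequality then gives $I(S;Y)\ge k\,d(e^{-4t_0})-o(N)$. Finally, let $t_0\to0$
and $R\to\delta_*$ sufficiently slowly with $N$. \qed

\section{Conclusion}

The plateau of Model~I is the limit for qubits that are controlled separately.
With ideal collective feedback, the same detectors have the capacity $C(\eta)$ of
Eq.~\eqref{eq:C}, and no choice of initial states, Hamiltonian or unitary
feedback exceeds it. The polarization $r_*$ divides the optimal protocol into two
stages. Above $r_*$, storage space disappears faster than information can be read
out. Below it, purification compensates for the loss, and everything still stored
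can be recovered.

Our protocol uses random unitaries of unrestricted complexity, and we do not know
how much of the gain survives with local gates of finite speed. We have also not
determined the capacity of entangling control without feedback. When all qubits
are unknown and $\eta<1$, the optimal rate lies between $\delta_*$ and $C(\eta)$,
and its exact value remains open.

\appendix

\section{Entropy Dynamics with Inefficient Measurements}\label{app:drift}

\subsection{Proof of Lemma~\ref{lem:drift}}

We use the standard linear form of the model \cite{BG}. The unnormalized state
solves
\[
d\varrho=-i[\hat H_t,\varrho]\,dt+\sum_j(\sigma_j\varrho\sigma_j-\varrho)\,dt
+\sqrt\eta\sum_j(\sigma_j\varrho+\varrho\sigma_j)\,dY_j.
\]
The record has density $\Tr\varrho_t$ with respect to Wiener measure, and
$\rho=\varrho/\Tr\varrho$. Let $K$ be the invertible fundamental solution of
$dK=(-i\hat H_t-\frac{3N}2)K\,dt+\sqrt\eta\sum_j\sigma_jK\,dY_j$. Then
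\[
d\big(K^{-1}\varrho\,(K^\dagger)^{-1}\big)
=(1-\eta)\sum_jK^{-1}\sigma_j\varrho\sigma_j(K^\dagger)^{-1}\,dt\ge0.
\]
So positive definiteness is preserved between control unitaries, and clearly
also by them. Neither these unitaries nor $\hat H_t$ changes the entropy.

Apply It\^o's formula to $\Neg=N\ln2+\Tr[\rho\ln\rho]$. The $dt$ term of
Eq.~\eqref{eq:sme} contributes
$\sum_j\Tr[(\sigma_j\rho\sigma_j-\rho)\ln\rho]=-Q_u$. For the second order term,
let $L_{ab}=(\ln\lambda_a-\ln\lambda_b)/(\lambda_a-\lambda_b)$, read as
$1/\lambda_a$ when the eigenvalues coincide. Each Pauli operator $\sigma$
contributes
\[
\frac\eta2\sum_{a,b}L_{ab}\,
\big|(\sigma\rho+\rho\sigma-2\av\sigma\rho)_{ab}\big|^2
=\frac\eta2\sum_{a,b}L_{ab}(\lambda_a+\lambda_b)^2|\sigma_{ab}|^2
-2\eta\av\sigma^2.
\]
Now $L_{ab}(\lambda_a+\lambda_b)=2\theta_{ab}\coth\theta_{ab}$, and
\[
2\theta\coth\theta=u(\theta)+2\big(1-m(\theta)\big).
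\]
Summing over the $3N$ operators gives
$\eta Q_u+6\eta N-2\eta Q_m-2\eta\sum_j\av{\sigma_j}^2$. Adding $-Q_u$ yields the
drift in Eq.~\eqref{eq:drift}.

The coefficient of $dW_j$ is $2\sqrt\eta\Tr[(\sigma_j-\av{\sigma_j})\rho\ln\rho]$.
It is bounded, so the stochastic integral is a martingale. The drift is at most
$6\eta N$ and $\Neg$ is bounded. Hence the drift is integrable on bounded time
intervals, and we may take expectations. \qed

\subsection{Short time expansions for one qubit}

The Bloch vector of an uncontrolled qubit obeys
\[
d\mathbf r=-4\mathbf r\,dt+2\sqrt\eta\,\big(d\mathbf W-\mathbf r\,(\mathbf r\cdot
d\mathbf W)\big).
\]
The coefficients are smooth and bounded on the unit ball. By a fourth moment
bound, the probability of moving a fixed distance within time $\Delta$ is
$O(\Delta^2)$. Let $f$ be bounded on the closed ball and smooth inside, and let
$\mathcal G$ be the generator. Cutting $f$ off near the boundary and applying
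Dynkin's formula twice gives
$\E f(\mathbf r_\Delta)=f(\mathbf r_0)+\Delta\,\mathcal Gf(\mathbf r_0)+O(\Delta^2)$,
uniformly on compact subsets of the open ball.

For $f=d(|\mathbf r|)$, Lemma~\ref{lem:drift} gives $\mathcal Gf=-b(|\mathbf r|)$,
with $b(0)=-6\eta$. By linearity, $\bar\rho(y)$ is the trajectory
$\bar{\mathbf r}_t$ started at the origin. This proves the expansions of $h$ and
$\bar h$ in \eqref{eq:short}. Subtracting two relative entropies with respect to
Wiener measure gives
\[
\iota=2\eta\int_0^\Delta\big(\E|\mathbf r_t|^2-\E|\bar{\mathbf r}_t|^2\big)\,dt
=2\eta r^2\Delta+O(\Delta^2).
\]

\section{Comparing Purification with Heating}\label{app:tangent}

Here we prove Lemma~\ref{lem:tangent}. All three functions are even and vanish at
zero, so let $\theta>0$. We show that $m/w$ is a convex function of $u/w$, and
then take a tangent line.

Use the variable $c=\cosh\theta>1$, and let
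\[
g(c)=\frac\theta{\sinh\theta}=\int_0^\infty\frac{dz}{c+\cosh z},\qquad
G(c)=\int_0^\infty\frac{\cosh z-1}{(c+\cosh z)^2}\,dz.
\]
From the definitions,
\[
x:=\frac uw=2(c+1)g,\qquad\frac mw=1+\frac{1-g}{c-1}.
\]
Differentiating the integral for $g$ gives $dx/dc=2G$. Using instead
$dg/dc=(1-cg)/(c^2-1)$ gives $dx/dc=2(1-g)/(c-1)$. Therefore $x$ is increasing in
$c$, and
\[
\frac mw=1+G,\qquad\frac{d(m/w)}{dx}=\frac{G'}{2G}.
\]
The function $G$ is a positive mixture of the decreasing log-convex functions
$(c+\cosh z)^{-2}$. So $G'/G$ is negative and nondecreasing, and $m/w$ is convex
in $x$.

To bound the slope, substitute $\cosh z-1=(c+1)s$. This gives
\[
(c+1)\,G(c)=\int_0^\infty\frac{\sqrt s\;ds}{(1+s)^2\sqrt{s+2/(c+1)}},
\]
which increases with $c$. Hence $-G'/G\le1/(c+1)$.

Set $p=-G'/(2G)$ and $q=1+G+px$, both evaluated at $c=\cosh\theta_0$. The tangent
line inequality reads $m/w\ge q-p\,u/w$, with equality at $\theta_0$. Multiplying
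by $w$ completes the proof. \qed

\section{One Round of the Protocol}\label{app:round}

Here we prove Lemma~\ref{lem:round}. Fix $\eps>0$ such that $3\eps$ is smaller
than each gap in \eqref{eq:conditions}. If $\ell<\iota$, require also
$\eps<\iota-\ell$. In the case $\ell\ge\iota$ it suffices to reach
$(\ell-\iota+2\eps,\,h+\eps)$ for all such $\eps$.

\subsection{Encoding}

Choose an orthonormal basis $\{|s,n\rangle\}_n$ of the range of each $P_s$, and
extend these vectors to an orthonormal basis of the register. For every $s$ draw
a uniform codeword $c_s\in\{0,1\}^N$. For every index $(s,n)$ draw a string
$z_{s,n}$ of independent bits, each equal to $1$ with probability $(1-r)/2$. All
these choices are fresh and independent. Call $(s,n)$ \emph{good} if no other
index produces the same string $c_s\oplus z_{s,n}$.

Any given index is good with probability $1-o(1)$, uniformly. A collision with a
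different value of $s$ has probability at most $e^{N(\ell+a)}2^{-N}$, which tends
to zero. By the law of large numbers, except with probability $o(1)$ the string
$z_{s,n}$ takes a value whose probability is at most $e^{-N(\ln2-d(r)-\eps)}$.
Given such a value, a collision within the same $s$ has probability at most
$e^{N(a-\ln2+d(r)+\eps)}$, which also tends to zero.

The controller maps each good $|s,n\rangle$ to the computational basis vector
$|c_s\oplus z_{s,n}\rangle$. It maps the remaining basis vectors bijectively to
the remaining computational basis vectors. It then applies $\sigma^z$ to a
uniformly random set of qubits. Together these form one unitary. The strings
$z_{s,n}$ and the random set are never used again, so we may average over them.

Averaging over the random set removes all coherence between basis vectors. The
effect is as if a basis vector were drawn with its Born probability in $\rho^S$,
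and its image were prepared. This draw is independent of the codewords and of the
$z_{s,n}$. With probability $1-o(1)$ it yields a good index of the form $(S,n)$.

Up to an error $o(1)$ in all probabilities, we may therefore assume that the
prepared string is $c_S\oplus z$, where $z$ has the above law and is independent
of $S$, the past and the codewords. The $N$ qubits then run independent copies of
the one-qubit experiment, with the bits of $c_S$ as inputs.

\subsection{Shortening the list}

Now let $y=(y_1,\dots,y_N)$ be the new records. For a string $c$, let $\rho(c,y)$
and $\bar\rho(y)$ be the tensor products of the one-qubit states. Let
$\Lambda(c,y)$ be the density of the law of $y$ given input $c$, with respect to
its law for a uniform input. For uniform $c$ and fixed $y$,
\begin{equation}\label{eq:averages}
\E_c\,\Lambda(c,y)=1,\qquad\E_c\big[\Lambda(c,y)\rho(c,y)\big]=\bar\rho(y).
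\end{equation}
The new list is
\[
\List'=\{s\in\List:\ \Lambda(c_s,y)\ge e^{N(\iota-\eps)}\}.
\]
Since $\ln\Lambda(c_S,y)$ is a sum of $N$ i.i.d.\ terms of mean $\iota$, we have
$S\in\List'$ with probability tending to one. For $s\ne S$ the codeword $c_s$ is
independent of $(c_S,y)$. Markov's inequality and \eqref{eq:averages} give
\[
\E\,|\List'\setminus\{S\}|\le e^{N(\ell-\iota+\eps)}.
\]
If $\ell<\iota$, then $\List'=\{S\}$ with probability tending to one, and we are
done. Otherwise $|\List'|\le e^{N(\ell-\iota+2\eps)}$ with probability tending to
one.

\subsection{Separating the remaining candidates}

For $s\in\List'$, let $\Pi_s$ be the spectral projector of $\rho(c_s,y)$ onto
eigenvalues at least $e^{-N(h+\eps)}$. Put $\Pi_s=0$ for all other $s$. Each
$\Pi_s$ has rank at most $e^{N(h+\eps)}$, and
\begin{equation}\label{eq:dominate}
\Pi_s\le e^{N(h-\iota+2\eps)}\,\Lambda(c_s,y)\,\rho(c_s,y).
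\end{equation}
Let $\bar\Pi$ be the spectral projector of $\bar\rho(y)$ onto eigenvalues at most
$e^{-N(\bar h-\eps)}$. Write $\rho=\rho(c_S,y)$ and $A_s=\bar\Pi\,\Pi_s\bar\Pi$.

The law of large numbers for the logarithms of the eigenvalues gives
$\E\Tr[\rho\Pi_S]\to1$ and $\E\Tr[\rho\bar\Pi]=\E\Tr[\bar\rho(y)\bar\Pi]\to1$. In
the Hilbert--Schmidt norm,
\[
\|\Pi_S\bar\Pi\sqrt\rho\|\ge\|\Pi_S\sqrt\rho\|-\|(1-\bar\Pi)\sqrt\rho\|,
\]
so $\E\Tr[\rho A_S]\to1$. For $s\ne S$, average \eqref{eq:dominate} over $c_s$
using \eqref{eq:averages}. This gives
\[
\E\sum_{s\ne S}\Tr[\rho A_s]\le e^{N(\ell+h-\iota-\bar h+3\eps)}\to0.
\]
Let $A=\sum_sA_s$ and $M_s=A^{-1/2}A_sA^{-1/2}$, with the inverse taken on the
support of $A$. Since $0\le A_s\le1$, the Hayashi--Nagaoka inequality
\cite[Lemma~2]{HN} applies and reads
\[
1-M_S\le2(1-A_S)+4\sum_{s\ne S}A_s.
\]
Hence $\E\Tr[\rho M_S]\to1$.

It remains to replace the $M_s$ by orthogonal projectors without adding qubits.
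If $|\List'|>e^{N(\ell-\iota+2\eps)}$, output the empty list. Otherwise
\[
\sum_s\operatorname{rank}M_s\le e^{N(\ell-\iota+h+3\eps)}\le e^{N\bar h}\le2^N.
\]
The external direct sum of the ranges of the $M_s$ therefore embeds in the
register. Let $E=\sum_sM_s$ be the support projector of $A$. The map
$\psi\mapsto\bigoplus_s\sqrt{M_s}\,\psi$ is an isometry on the range of $E$.
Extend it to a unitary of the register, and let $P'_s$ be the pullback of the
projector onto the $s$th summand.

The $P_s'$ are mutually orthogonal, have rank at most $e^{N(h+\eps)}$, and satisfy
$EP'_sE=M_s$. Splitting $\sqrt\rho=E\sqrt\rho+(1-E)\sqrt\rho$ gives
\[
\Tr[\rho(1-P'_S)]\le2\Tr[\rho(E-M_S)]+2\Tr[\rho(1-E)]=2\Tr[\rho(1-M_S)].
\]
The mean of the right side tends to zero, as required. \qed

\section{Entropy Production of the Depolarizing Semigroup}\label{app:gerber}

We include a proof of the known inequality \eqref{eq:gerber}. It uses Frenkel's
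formula \cite{Frenkel} for two states, in the form of \cite[Corollary 2.3]{HT}:
\begin{equation}\label{eq:frenkel}
D(\rho\|\rho')=\int_1^\infty\Big(\frac{\Tr(\rho-s\rho')_+}{s}
+\frac{\Tr(\rho'-s\rho)_+}{s^2}\Big)\,ds.
\end{equation}
The same identity holds for probability densities by direct integration.

\subsection{Two states}

Let $\bar\rho\pm A$ be positive definite states. The function
$t\mapsto\|A-t\bar\rho\|_1$ is convex and equals $|t|$ for $|t|\ge1$. It therefore
equals $\E|U-t|$ for a random variable $U\in[-1,1]$ of mean zero, whose law is half
the second derivative of this function. It follows that
$\Tr(\alpha\bar\rho+\beta A)_+=\E(\alpha+\beta U)_+$ for all real $\alpha,\beta$.

By \eqref{eq:frenkel}, the relative entropies among $\bar\rho$ and $\bar\rho\pm A$
equal those among the densities $1$ and $1\pm U$. Thus
\[
\chi:=\frac12\sum_\pm D(\bar\rho\pm A\|\bar\rho)=\E\,d(|U|),
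\]
and the convexity of $\hat u$ gives
\begin{equation}\label{eq:twostate}
\frac12\sum_\pm D(\bar\rho\pm A\|\bar\rho\mp A)=\E[2U\artanh U]
=\E\,\hat u(d(|U|))\ge\hat u(\chi).
\end{equation}

\subsection{Induction on the number of qubits}

Following an idea of King \cite{King}, we dephase one qubit in an unbiased basis.
The sum of $\sigma\rho\sigma$ over the three Pauli operators of the first qubit
does not depend on the choice of axes. Neither, then, does this qubit's
contribution to $Q_u$. Choose two axes perpendicular to its Bloch vector, and let
$\sigma$ be the one with the smaller value of $D(\sigma\rho\sigma\|\rho)$. In the
eigenbasis of $\sigma$,
\[
\bar\rho:=\tfrac12(\rho+\sigma\rho\sigma)
=\tfrac12\sum_\pm|\pm\rangle\langle\pm|\otimes\rho_\pm,
\]
where $\rho_\pm$ are positive definite states of $N-1$ qubits. For the pair
$\rho$, $\sigma\rho\sigma$ we have $\chi=H(\bar\rho)-H(\rho)$, and so
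\[
\Neg(\rho)=\chi+\tfrac12\big(\Neg(\rho_+)+\Neg(\rho_-)\big).
\]
By \eqref{eq:twostate}, the first qubit contributes at least
$2D(\sigma\rho\sigma\|\rho)\ge2\hat u(\chi)$ to $Q_u(\rho)$. This settles $N=1$.

For $N>1$, apply data processing under the map $\rho\mapsto\bar\rho$. The other
qubits contribute at least $\frac12(Q_u(\rho_+)+Q_u(\rho_-))$. The induction
hypothesis and convexity now give
\[
Q_u(\rho)\ge2\hat u(\chi)+(N-1)\sum_\pm\hat u\Big(\frac{\Neg(\rho_\pm)}{N-1}\Big)
\ge2N\,\hat u\Big(\frac{\Neg(\rho)}N\Big),
\]
which is \eqref{eq:gerber}. \qed

\end{document}
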